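\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rema}{Remark}[section]

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\F{{\mathcal F}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\QED{\hfill$\square$\vskip 3mm}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{A note on the height for a birth-and-death process
as sources are added one at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{13.5cm}
{\bf Abstract}: Let $H_N$ be the height of the first busy period of the
Anick-Mitra-Sondhi birth-and-death process formed by the first $N$ members of
one sequence of i.i.d.\ Markov on-off sources, all initially off. The
asymptotic mean and variance of $H_N$ and a weak Law of Large Numbers are
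known. We study the sequence $(H_N)$ itself. First, it satisfies a quantitative
Borel-Cantelli lemma for every sequence of target sets that omit the value $1$.
This gives the strong law and, when the ratio $\rho$ of the switching rates is
less than $1$, an exact series test for the almost sure fluctuations, which
have order $\log N$. Second, for $\rho<1$, consecutive heights are approximated
in total variation by rounding an explicit stationary process with a linear
trend added. Third, for $\rho\leq1$, the partial sums of the heights satisfy a
Central Limit Theorem, although a single height does not.

\vskip 2mm
{\bf AMS classification}: 60F15, 60F05, 60J27
\end{minipage}
\end{center}

\vskip 5mm
\section{Introduction and statement of the results}

The number of active members in a group of independent on-off sources is a
basic example of a birth-and-death process. Fix $\mu,\nu>0$, and let
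$\xi_1,\xi_2,\ldots$ be independent Markov chains on $\{0,1\}$ which start at
$0$, jump from $0$ to $1$ at rate $\nu$, and jump back at rate $\mu$. Then
\begin{equation}\label{model}
X^N_t:=\xi_1(t)+\cdots+\xi_N(t),\qquad t\geq0,
\end{equation}
is a birth-and-death process on $\{0,1,\ldots,N\}$, whose $Q$-matrix has
entries $q_{i,i+1}=(N-i)\nu$ and $q_{i,i-1}=i\mu$. Put $\rho=\nu/\mu$,
$p=\rho/(1+\rho)$ and $q=1-p$. The stationary law of $X^N$ is
$$\pi_N(i)=\binom Ni p^iq^{N-i},\qquad 0\leq i\leq N.$$
This process drives the data-handling model of Anick, Mitra and Sondhi
\cite{AMS}.

A {\it busy period} is a maximal time interval on which $X^N_t>0$. The
{\it height} $H_N$ is the maximum of $X^N$ over its first busy period. For
$0<\rho<1$, let $\alpha$ be the root in $(0,1)$ of $x^x(1-x)^{1-x}=\rho^x$, and
set $f(\rho)=\alpha$. For $\rho\geq1$, set $f(\rho)=1$. In the next theorem,
the statement on the mean is due to Videla, and the rest to Wang, Wu and Zhu.

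\begin{thm}[\cite{LAV,WWZ}]\label{thA}
As $N\to\infty$, we have $\E(H_N)/N\to f(\rho)$,
$\Var(H_N)/N\to f^2(\rho)/\rho$, and $H_N/N\to f(\rho)$ in probability. If
\begin{equation}\label{phi}
\lim_{N\to\infty}\frac{\log N}{\varphi(N)}=0,
\end{equation}
then $(H_N-\E(H_N))/\varphi(N)\to0$ in probability.
\end{thm}

These results concern one value of $N$ at a time. The extreme value theory of
cycle maxima, including its almost sure part, concerns many busy periods of one
fixed chain; see \cite{Asm,Bou}. However, (\ref{model}) defines all the $H_N$
on one probability space. So we may ask: {\it how does the height evolve as the
sources are connected one after another?} Questions of this type have been
studied for the largest eigenvalues of nested random matrices \cite{PZ} and for
the extremes of branching random walks \cite{HS}. We know of no earlier work on
the joint law of the $H_N$.

Even the strong law depends on this joint law. Indeed,
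\begin{equation}\label{one}
\P(H_N=1)=\frac1{1+\rho(N-1)}
\end{equation}
is not summable, so independent variables with the laws of the $H_N$ would
equal $1$ infinitely often. Our first result says that the true sequence does
not, and that $1$ is the only value for which the Borel-Cantelli criterion
gives the wrong answer.

\begin{thm}\label{th1}
Let $\rho>0$. Almost surely, $H_N>1$ and $H_{N+1}\geq H_N$ for all large $N$.
Let $B_1,B_2,\ldots$ be arbitrary deterministic subsets of $\{2,3,\ldots\}$, and
put $\Lambda_N=\sum_{n\leq N}\P(H_n\in B_n)$. If $\Lambda_N$ is bounded, then
almost surely $H_n\in B_n$ only finitely often. Otherwise, for every
$\varepsilon>0$,
\begin{equation}\label{BC}
\#\{n\leq N:H_n\in B_n\}
=\Lambda_N+o\left(\Lambda_N^{1/2}(\log\Lambda_N)^{1/2+\varepsilon}\right)
\quad a.s.
\end{equation}
\end{thm}

From this we obtain the strong law together with its exact rate. For
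$0<\rho<1$, write
$$\theta=\frac{\alpha}{\rho(1-\alpha)}=(1-\alpha)^{-1/\alpha}>1,\qquad
a_N=\alpha N-\frac{1}{2\log\theta}
\log\frac{2\pi\alpha N}{(1-\alpha)(\theta-1)^2}.$$

\begin{thm}\label{th2}
For every $\rho>0$, $H_N/N\to f(\rho)$ almost surely. More precisely:

{\rm(i)} Let $0<\rho<1$, and let $(x_N)$ be any sequence of nonnegative
numbers. Each of the events
$$\{H_N\geq a_N+x_N\text{ infinitely often}\},\qquad
\{H_N\leq a_N-x_N\text{ infinitely often}\}$$
has probability $1$ if $\sum_N\theta^{-x_N}=\infty$, and probability $0$
otherwise. In particular, almost surely,
\begin{equation}\label{loglaw}
\liminf_{N\to\infty}\frac{H_N-\alpha N}{\log N}=-\frac{3}{2\log\theta},\qquad
\limsup_{N\to\infty}\frac{H_N-\alpha N}{\log N}=\frac{1}{2\log\theta}.
\end{equation}
For positive nondecreasing $\varphi$, we have
$(H_N-\E(H_N))/\varphi(N)\to0$ almost surely if and only if {\rm(\ref{phi})}
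holds.

{\rm(ii)} Let $\rho=1$. Almost surely, $n-H_n\in\{0,1,2\}$ for all large $n$,
and the numbers of $n\leq N$ with $n-H_n=0,1,2$ are asymptotic to $N/2$, $N/2$
and $\log N$, respectively.

{\rm(iii)} Let $\rho>1$. Almost surely, $H_N=N$ for all large $N$.
\end{thm}

Next we describe the dependence between neighboring heights when $0<\rho<1$.
Let $\Pi$ be a Poisson process on $(0,\infty)\times\R$ with intensity
$(\log\theta)\theta^{-y}\,du\,dy$, and let $\Pi_0$ be an independent Poisson
process on $(0,\infty)$ with intensity $du$. Attach to each point of both
processes its own independent random walk $(S_j)_{j\geq0}$, with $S_0=0$ and
Bernoulli$(p)$ steps. Let $\tau_j$ be the first point of $\Pi_0$ whose walk has
$S_j=0$, and define
$$Y_j=\max\{y+S_j:\ (u,y)\in\Pi,\ u<\tau_j\},\qquad j\geq0,$$
where each point uses its own walk.

\begin{thm}\label{th3}
Let $0<\rho<1$. The sequence $(Y_j-\alpha j)_{j\geq0}$ is stationary, and
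$\P(Y_0\geq y)=1/(1+\theta^y)$. For each fixed $J$, the total variation distance
between the laws of
$$(H_{N+j})_{0\leq j\leq J}\qquad\text{and}\qquad
(\fl{a_N+Y_j})_{0\leq j\leq J}$$
tends to $0$ as $N\to\infty$.
\end{thm}

Finally, it is observed in \cite{WWZ} that $H_N$ has no Central Limit Theorem.
The partial sums have one, but they must be centered away from their mean.

\begin{thm}\label{th4}
Let $0<\rho\leq1$. There are numbers $\sigma_N>0$, with $\sigma_N^2/N$ bounded
away from $0$ and $\infty$, such that
\begin{equation}\label{CLT}
\frac1{\sigma_N}\sum_{n=1}^N\left(H_n-\E(H_n)-\frac{f(\rho)}{\rho}\right)
\end{equation}
converges in distribution to the standard normal law. If $\rho=1$, one may take
$\sigma_N^2=3N/4$. If $\rho<1$ and $\alpha$ is irrational, one may take
$$\sigma_N^2=N\sum_{j\in\mathbb Z}\int_0^1
\Cov\left(\fl{x+Y_0},\fl{x+Y_{|j|}}\right)dx.$$
\end{thm}

\begin{rema}
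For $\rho<1$, the hypothesis {\rm(\ref{phi})} of {\rm\cite{WWZ}} turns out to be
the exact condition for almost sure convergence, among nondecreasing $\varphi$.
The shift $f(\rho)/\rho$ in {\rm(\ref{CLT})} comes from {\rm(\ref{one})}. The
event $H_n=1$ lowers $\E(H_n)$ by about this amount, yet it occurs only finitely
often.
\end{rema}

\begin{rema}
For $J=0$, Theorem~\ref{th3} is just Stirling's formula applied to Videla's
Lemma~\ref{l1} below. Its content is the joint law. The construction of $(Y_j)$
is modeled on the max-stable processes of Brown and Resnick {\rm\cite{BR}} and
their L\'evy versions {\rm\cite{EK}}. Here the horizon $\tau_j$ is random, and
$(q^j\tau_j)$ is the exponential autoregressive sequence of Gaver and Lewis
{\rm\cite{GL}}.
\end{rema}

\vskip 5mm
\section{Proofs}

The letters $C$ and $c$ denote positive constants which depend only on
$\mu,\nu$ and may change from line to line. We write $u=\Theta(v)$ when
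$cv\leq u\leq Cv$ for large $n$, and $\|\cdot\|$ for the $L^2$ norm. Put
$$r_n(i)=\rho^{-i}\binom{n-1}{i}^{-1}\quad(0\leq i<n),\qquad
R_n(k)=\sum_{i=0}^{k-1}r_n(i),$$
with the convention $r_n(n)=R_n(n+1)=\infty$.

\begin{lemma}[{\cite[Lemma 1]{LAV}}]\label{l1}
$\P(H_n\geq k)=1/R_n(k)$ for $1\leq k\leq n$.
\end{lemma}

This is a case of the classical ruin formula. For the chain with $n$ sources
started at $i$, where $0\leq h\leq i\leq k\leq n$ and $h<k$,
\begin{equation}\label{ruin}
\P_i(\text{hit $k$ before $h$})=\frac{R_n(i)-R_n(h)}{R_n(k)-R_n(h)}.
\end{equation}
We shall also use the identity
\begin{equation}\label{flux}
i\,\pi_n(i)\,r_n(i-1)=\rho nq^n,\qquad 1\leq i\leq n.
\end{equation}

The function $\psi(x)=x\log x+(1-x)\log(1-x)-x\log\rho$ is strictly convex on
$[0,1]$, vanishes at $0$, and is smallest at $p$. Hence $p<f(\rho)$, and
$\psi<0$ on $(0,f(\rho))$. Let
$$b_n=\fl{pn},\qquad k_n=\fl{(p+f(\rho))n/2},\qquad
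U_n(k)=R_n(k)-R_n(b_n).$$
The ratio $r_n(i)/r_n(i-1)=i/(\rho(n-i))$ increases in $i$. Thus $r_n$ is
log-convex, nonincreasing up to $b_n$, and increasing from $b_n$ on.

The theorems rest on three further lemmas. The main one is Lemma~\ref{l4}.

\begin{lemma}\label{l2}
Suppose that $b_n\geq1$.

{\rm(i)} We have $r_n(i)\leq2^{1-i}$ for $0\leq i\leq b_n$, and
$U_n(k_n)\leq Ce^{-cn}$. Uniformly in $2\leq k\leq k_n$,
$$R_n(k)=1+\frac1{\rho n}+O(n^{-2}).$$

{\rm(ii)} For $b_n\leq l<n$, we have $U_n(l+1)\leq C(r_n(l)+e^{-pn/6})$.

{\rm(iii)} If $\rho<1$, then $U_n(k)=(1+o(1))\theta^{k-a_n}$ uniformly in
$|k-a_n|\leq n^{1/3}$.
\end{lemma}

{\it Proof.} (i) For $1\leq s\leq i\leq b_n$ we have
$\rho(n-s)\geq pn\geq i$. Therefore $r_n(i)\leq i!/i^i\leq2^{1-i}$. Stirling's
formula gives, uniformly for $x=k/n$ in compact subsets of $(0,1)$,
\begin{equation}\label{stir}
r_n(k)=(1+o(1))\sqrt{\frac{2\pi nx}{1-x}}\;e^{n\psi(x)}.
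\end{equation}
Hence $U_n(k_n)\leq nr_n(k_n)\leq Ce^{-cn}$. The expansion of $R_n(k)$ follows,
since $r_n(0)=1$, $r_n(1)=1/(\rho(n-1))$, $r_n(2)=O(n^{-2})$, and
$r_n(i)=O(n^{-3})$ uniformly in $3\leq i\leq b_n$.

(ii) Write $b=b_n$, so that $b\geq pn/2$. We may assume $l>b$. Let
$s=\max\{r_n(l),2^{-b/2}\}$. By (i), $r_n(b)\leq2^{1-b/2}s$. For
$b\leq i\leq l$ and $t=(l-i)/(l-b)$, log-convexity gives
$$r_n(i)\leq r_n(b)^t\,r_n(l)^{1-t}\leq2s\,2^{-bt/2}\leq2s\,2^{-p(l-i)/4}.$$
Sum over $i$, and note that $2^{-b/2}\leq2^{-pn/4}\leq e^{-pn/6}$.

(iii) We have $\psi(\alpha)=0$ and $\psi'(\alpha)=\log\theta$. So (\ref{stir})
gives $r_n(i)=(1+o(1))(\theta-1)\theta^{i-a_n}$ uniformly in
$|i-a_n|\leq2n^{1/3}$. Now sum the geometric series. The terms with
$b_n\leq i<a_n-2n^{1/3}$ add at most $Cn\theta^{-2n^{1/3}}$, which is
negligible.
\QED

When $\rho=1$, part (i) and the symmetry $r_n(i)=r_n(n-1-i)$ give
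\begin{equation}\label{critR}
\begin{gathered}
R_n(n-2)=1+\frac1n+O(n^{-2}),\qquad R_n(n-1)=1+\frac2n+O(n^{-2}),\\
R_n(n)=R_n(n-1)+1.
\end{gathered}
\end{equation}

It is convenient to compare the sources with stationary ones. Give each source
a Poisson clock of rate $\mu+\nu$, and reset the source to an independent
Bernoulli$(p)$ value at each ring. Starting from $0$, this produces $\xi_i$.
Starting from an independent Bernoulli$(p)$ value, with the same rings and
resets, it produces a stationary chain $\eta_i$. We have $\xi_i\leq\eta_i$, with
equality after the first ring. Define
$$Z^n_t=\sum_{i=1}^n\eta_i(t),\qquad T_n=\inf\{t\geq0:Z^n_t=0\},\qquad
G_n=\max_{0\leq t\leq T_n}Z^n_t.$$
Both $T_n$ and $G_n$ are nondecreasing in $n$.

Let $A_n=\{0\}\cup\{k_n,\ldots,n\}$. The stationary chain $Z^n$ enters $A_n$ at
the same mean rate at which it leaves, and this rate is at most
$(\mu+\nu)n\pi_n(A_n)$. So
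\begin{equation}\label{early}
\P(Z^n_t\in A_n\text{ for some }t\leq n)
\leq(1+(\mu+\nu)n^2)\,\pi_n(A_n)\leq Ce^{-cn}.
\end{equation}

\begin{lemma}\label{l3}
{\rm(i)} We have $\P(G_n<k_n)\leq Ce^{-cn}$ and
$\P(2\leq H_n<k_n)=O(n^{-2})$. Uniformly in $k_n\leq l\leq n$, as $n\to\infty$,
$$\P(G_n=l)=\left(1+\frac1{\rho n}+O(n^{-2})\right)\P(H_n=l).$$

{\rm(ii)} Almost surely, $H_n=G_n\geq k_n$ for all large $n$.

{\rm(iii)} Let $\rho\leq1$, and put $a_n=n$ if $\rho=1$. Then
$\E(G_n-a_n)^4\leq C$, $\E(H_n)=a_n+O(1)$, and
$$\E(G_n)=\E(H_n)+\frac{f(\rho)}\rho+O\left(\frac{\log n}{n}\right).$$
\end{lemma}

{\it Proof.} (i) Let $1\leq b_n\leq l\leq n$. By (\ref{ruin}) and
Lemma~\ref{l2}(i), the chain started at $i$ hits $0$ before $l$ with
probability at most $4\cdot2^{-i}+U_n(l)$. Since
$\sum_i\pi_j(i)2^{-i}=(1-p/2)^j$, the chain with $n$ sources and initial law
$\pi_j$, where $j\leq n$, satisfies
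\begin{equation}\label{low}
\P_{\pi_j}(\text{hit $0$ before $l$})\leq4e^{-pj/2}+U_n(l).
\end{equation}
The choice $j=n$, $l=k_n$ gives the first bound. The second follows from
Lemmas~\ref{l1} and~\ref{l2}(i).

Started at $i\leq l$, the chain has maximum $l$ before hitting $0$ with
probability $R_n(i)/R_n(l)-R_n(i)/R_n(l+1)$. Therefore
\begin{equation}\label{W}
\P(G_n=l)=W_n(l)\,\P(H_n=l),\qquad W_n(l):=\sum_{i=1}^l\pi_n(i)R_n(i).
\end{equation}
For $i>b_n$ we have $U_n(i)\leq i\,r_n(i-1)$. Using (\ref{flux}), we get
\begin{equation}\label{Wb}
c\leq\pi_n(\{1,\ldots,b_n\})\leq W_n(l)\leq R_n(b_n)+\rho n^2q^n.
\end{equation}
For $l\geq k_n$ we also have
$W_n(l)\geq R_n(2)\pi_n(\{2,\ldots,k_n\})\geq R_n(2)-Ce^{-cn}$.
Lemma~\ref{l2}(i) now completes the proof of (i).

(ii) We first exclude the value $1$, by a device of Barndorff-Nielsen
\cite{BN}. If $H_n=1$ and $H_{n-1}\neq1$, then $\xi_n$ is the first of
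$\xi_1,\ldots,\xi_n$ to switch on. By symmetry and (\ref{one}),
$$\P(H_n=1,\,H_{n-1}\neq1)\leq\frac1n\P(H_n=1)=O(n^{-2}).$$
So, almost surely, either $H_n=1$ for all large $n$ or $H_n\neq1$ for all large
$n$. The first alternative has probability zero, because $\P(H_n=1)\to0$.

Combining this with (i), (\ref{early}) and the first Borel-Cantelli lemma, we
see that almost surely the following hold for all large $n$:
\begin{itemize}
\item $H_n\geq k_n$ and $G_n\geq k_n$;
\item $X^n_t\leq Z^n_t<k_n$ for all $t\leq n$;
\item each of $\xi_1,\ldots,\xi_n$ switches on before time $n$, so that
$X^n_t=Z^n_t$ for all $t\geq n$.
\end{itemize}
Then $T_n>n$, and the first busy period of $X^n$ contains the time $n$ and ends
at $T_n$. Both $H_n$ and $G_n$ equal the maximum of $Z^n$ over $[n,T_n]$.

(iii) If $\rho<1$, then Lemma~\ref{l1}, Lemma~\ref{l2}(iii) and
(\ref{low})--(\ref{Wb}) give
$$\P(|G_n-a_n|\geq x)\leq C\theta^{-\min\{x,n^{1/4}\}},\qquad x\geq0.$$
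If $\rho=1$, the symmetry of $r_n$ gives $U_n(n-x)\leq4\cdot2^{-x}$ for
integers $0\leq x\leq n-b_n$. So (\ref{low}) yields
$\P(G_n<n-x)\leq C(2^{-x}+e^{-cn})$ for all $x\geq0$. In both cases
$|G_n-a_n|\leq Cn$, and the fourth moment bound follows. By (i) and
(\ref{one}),
$$\E(G_n)=\E(H_n)+\frac{\E(H_n)}{\rho n}+O(n^{-1}).$$
Hence $\E(H_n)=a_n+O(1)=f(\rho)n+O(\log n)$. Substituting this in the last
display finishes the proof.
\QED

Let $\F_n=\sigma(\eta_i(t\wedge T_n):i\leq n,\,t\geq0)$, and let $\F_n$ be
trivial for $n\leq0$. Since $T_n\leq T_{n+1}$, this is a filtration, and $(G_n)$
is adapted to it. For $m>n\geq1$, let
$$G_{n,m}=\max_{T_n\leq t\leq T_m}Z^m_t.$$
At time $T_n$ the first $n$ sources restart from $0$. The other sources are
stationary and independent of the first $n$. By the strong Markov property,
\begin{equation}\label{indep}
(G_{n,m})_{m>n}\ \text{ is independent of }\ \F_n.
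\end{equation}
The next lemma turns this into a correlation bound. The bound is in terms of
the $L^2$ norm, so it remains useful for very unlikely values of the height.

\begin{lemma}\label{l4}
Let $\rho>0$. For all $m>n\geq1$ and every function
$g:\{0,\ldots,m\}\to\R$,
\begin{align}
\P(G_m\neq G_{n,m})&\leq Ce^{-p(m-n)/6},\label{mix1}\\
\big\|\E(g(G_m)\mid\F_n)-\E(g(G_m))\big\|
&\leq Ce^{-p(m-n)/12}\,\|g(G_m)\|.\label{mix2}
\end{align}
\end{lemma}

{\it Proof.} By enlarging $C$, we may assume $b_m\geq1$. Write
$$j=m-n,\qquad\delta=e^{-pj/6},\qquad G'=G_{n,m},\qquad
M=\max_{t\leq T_n}Z^m_t,$$
so that $G_m=\max\{M,G'\}$. Let $\kappa$ be the least $l\in\{b_m,\ldots,m\}$
with $r_m(l)\geq\delta$. It exists because $r_m(m)=\infty$. By
Lemma~\ref{l2}(ii), $U_m(\kappa)\leq C\delta$. Since $Z^m_{T_n}$ has law
$\pi_j$, (\ref{low}) gives
\begin{equation}\label{s1}
\P(G'<\kappa)\leq C\delta.
\end{equation}

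First, we show that
\begin{equation}\label{s2}
\P(M\geq l)\leq\frac{C\delta^3}{r_m(l-1)},\qquad b_m<l\leq m.
\end{equation}
Let $1\leq x\leq n$. By (\ref{ruin}) and (\ref{Wb}), $Z^n$ visits $x$ before
$T_n$ with probability at most $W_n(n)/R_n(x)\leq C/R_n(x)$. Started at $x$, its
mean time at $x$ before hitting $0$ is, by (\ref{ruin}) and (\ref{flux}),
$$\frac{R_n(x)}{x\mu\,r_n(x-1)}=\frac{R_n(x)\pi_n(x)}{\nu nq^n}.$$
So the mean time that $Z^n$ spends at $x$ before $T_n$ is at most
$C\pi_n(x)/(nq^n)$. The process $Z^m-Z^n$ is independent of $Z^n$ and has law
$\pi_j$ at every fixed time. By convolution, the mean time that $Z^m$ spends at
$l-1$ before $T_n$ is at most $C\pi_m(l-1)/(nq^n)$. The mean number of jumps of
$Z^m$ from $l-1$ to $l$ up to time $T_n$ is therefore at most
$$\frac{C(m-l+1)\pi_m(l-1)}{nq^n}=\frac{Cmq^m}{nq^n\,r_m(l-1)}
\leq\frac{C(j+1)q^j}{r_m(l-1)}.$$
Also, by (\ref{flux}) and the monotonicity of $r_m$ from $b_m$ on,
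$\P(Z^m_0\geq l)\leq\rho m^2q^m/r_m(l-1)$. Since $q\leq e^{-p}$, both
$(j+1)q^j$ and $m^2q^m$ are at most $C\delta^3$. This proves (\ref{s2}).

Second, we compare this bound with the law of $G_m$. Put
$l^*=\max\{l,\kappa+1\}$. We claim that
\begin{equation}\label{s3}
\P(M\geq l^*)\leq C\delta\,\P(G_m=l),\qquad\kappa\leq l\leq m.
\end{equation}
This is trivial if $\kappa=m$. Otherwise let $s=r_m(l^*-1)$, so that
$\delta\leq s\leq r_m(l)$. By Lemma~\ref{l2},
$R_m(l)\leq R_m(l^*)\leq C(1+s)\leq Cs/\delta$. Then (\ref{W}) and (\ref{Wb})
give
$$\P(G_m=l)\geq c\left(\frac1{R_m(l)}-\frac1{R_m(l)+s}\right)
\geq\frac{c\delta^2}{s}.$$
On the other hand, $\P(M\geq l^*)\leq C\delta^3/s$ by (\ref{s2}). The claim
follows. Taking $l=\kappa$ and using (\ref{s1}), we obtain
$$\P(G_m\neq G')\leq\P(M>\kappa)+\P(G'<\kappa)\leq C\delta,$$
which is (\ref{mix1}).

Finally, let $F$ be $\F_n$-measurable, with $\E(F)=0$ and $\|F\|=1$. By
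(\ref{indep}), $\E(Fg(G');G'\geq\kappa)=0$. Subtracting this term gives
$$\E(Fg(G_m))=\E\big(Fg(G_m);\,G'<\kappa\big)
+\E\big(F(g(M)-g(G'));\,\kappa\leq G'<M\big).$$
By (\ref{indep}) and (\ref{s1}), $\E(F^2;G'<\kappa)\leq C\delta$. So the first
term is at most $C\sqrt\delta\,\|g(G_m)\|$ in absolute value, by the
Cauchy-Schwarz inequality. The same bound holds for the second term, because
(\ref{s3}) gives
$$\E\big(g(M)^2+g(G')^2;\,\kappa\leq G'<M\big)
\leq2\sum_{l=\kappa}^mg(l)^2\,\P(M\geq l^*)\leq C\delta\,\|g(G_m)\|^2.$$
Taking the supremum over $F$ yields (\ref{mix2}).
\QED

{\it Proof of Theorem~\ref{th1}.} The first assertion follows from
Lemma~\ref{l3}(ii), since $G_n$ is nondecreasing. The case of bounded
$\Lambda_N$ is the first Borel-Cantelli lemma. Suppose that
$\Lambda_N\to\infty$, and write $P_n=\P(H_n\in B_n)$ and
$P_n'=\P(G_n\in B_n)$. Since $1\notin B_n$, Lemma~\ref{l3}(i) gives
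$|P_n'-P_n|\leq C(P_n/n+n^{-2})$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{transfer}
\sum_{n\leq N}P_n'=\Lambda_N+O(\Lambda_N^{1/2}).
\end{equation}
Let
$$w_n=(\Lambda_n+2)^{1/2}\big(\log(\Lambda_n+2)\big)^{1/2+\varepsilon},
\qquad V_n=\frac{{\bf1}_{\{G_n\in B_n\}}-P_n'}{w_n}.$$
Then $\sum_n\|V_n\|^2<\infty$, because
$\sum_nP_n/w_n^2\leq\int_2^\infty x^{-1}(\log x)^{-1-2\varepsilon}dx$.

We now follow McLeish's argument for mixingales \cite{McL}. Write
$V_n=\sum_{j\geq0}D_{n,j}$, where
$$D_{n,j}=\E(V_n\mid\F_{n-j})-\E(V_n\mid\F_{n-j-1}).$$
For fixed $j$ these are martingale differences in $n$, and
$\|D_{n,j}\|\leq Ce^{-pj/12}\|V_n\|$ by (\ref{mix2}). Applying Doob's inequality
for each $j$, we find
$$\Big\|\sup_{N\geq K}\Big|\sum_{n=K}^NV_n\Big|\,\Big\|
\leq C\sum_{j\geq0}e^{-pj/12}\Big(\sum_{n\geq K}\|V_n\|^2\Big)^{1/2}
\longrightarrow0\qquad(K\to\infty).$$
Thus $\sum_nV_n$ converges almost surely. By Kronecker's lemma,
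$$\sum_{n\leq N}\big({\bf1}_{\{G_n\in B_n\}}-P_n'\big)=o(w_N)\quad a.s.$$
Together with (\ref{transfer}) and Lemma~\ref{l3}(ii), this proves (\ref{BC}).
\QED

{\it Proof of Theorem~\ref{th2}.} (i) By Lemmas~\ref{l1} and~\ref{l2},
uniformly in $0\leq x\leq n^{1/4}$,
\begin{equation}\label{tails}
\P(H_n\geq a_n+x)=\Theta(\theta^{-x}),\qquad
\P(k_n\leq H_n\leq a_n-x)=\Theta(\theta^{-x}).
\end{equation}
For $x>n^{1/4}$, both probabilities and $\theta^{-x}$ are
$O(\theta^{-n^{1/4}})$, which is summable in $n$. Moreover, $H_n<k_n$ occurs
only finitely often. The series test now follows from Theorem~\ref{th1}. Taking
$x_n=t\log n/\log\theta$, with $t=1$ and with $t>1$, gives (\ref{loglaw}).

Recall that $\E(H_n)=a_n+O(1)$. So (\ref{phi}) and (\ref{loglaw}) imply
$(H_n-\E(H_n))/\varphi(n)\to0$ almost surely. Conversely, suppose that this
convergence holds. Then $\varphi(n)\to\infty$, since $H_n-a_n$ is almost surely
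unbounded. For each $\varepsilon>0$ it follows that
$H_n<a_n+\varepsilon\varphi(n)$ eventually, and so
$\sum_n\theta^{-\varepsilon\varphi(n)}<\infty$. The terms are nonincreasing,
hence $n\theta^{-\varepsilon\varphi(n)}\to0$. Therefore
$\limsup_n\log n/\varphi(n)\leq\varepsilon\log\theta$, which gives (\ref{phi}).

(ii) By Lemma~\ref{l1} and (\ref{critR}), both $\P(H_n=n)$ and $\P(H_n=n-1)$
tend to $1/2$, while
$$\P(H_n=n-2)=\frac1n+O(n^{-2}),\qquad\P(2\leq H_n\leq n-3)=O(n^{-2}).$$
Apply Theorem~\ref{th1} to these four sequences of events.

(iii) Here $r_n(i)\leq\rho^{-i}$, so $\P(k_n\leq H_n<n)\leq n\rho^{-k_n}$. This
is summable, and Lemma~\ref{l3}(ii) completes the proof.
\QED

{\it Proof of Theorem~\ref{th3}.} Since $\tau_0$ is a standard exponential
variable, $\P(Y_0<y)=\E\exp(-\tau_0\theta^{-y})=1/(1+\theta^{-y})$.

To prove stationarity, keep only the points $u$ of $\Pi_0$ with $S_1=0$, and
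move them to $qu$. Move each point $(u,y)$ of $\Pi$ to $(qu,\,y+S_1-\alpha)$.
Replace every walk by $(S_{j+1}-S_1)_{j\geq0}$. The intensity of $\Pi_0$ is
unchanged, and that of $\Pi$ is multiplied by
$$q^{-1}(q+p\theta)\theta^{-\alpha}=(1+\rho\theta)(1-\alpha)=1.$$
The new system thus has the same law as the old one, and it produces the
sequence $(Y_{j+1}-\alpha)_{j\geq0}$. Stationarity follows.

For the approximation, Lemma~\ref{l3}(ii) allows us to work with
$(G_{n+j})_{0\leq j\leq J}$. Fix positive integers $K,L$, and put $b=b_n$,
$h=\fl{a_n}-K$ and $A=\{0\}\cup\{h,\ldots,n\}$. For large $n$ we have
$A\subset A_n$. With probability tending to $1$, $Z^n$ hits $b$ before $A$.
This follows from (\ref{ruin}), since $\P(1\leq Z^n_0\leq k_n)\to1$,
$R_n(b)\to1$ and $U_n(k_n)/U_n(h)\to0$. We shall compare two lists of items,
where each item has a {\it label} and a {\it mark} in $\{0,1\}^J$.

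The first list consists of the successive excursions of $Z^n$ from $b$ that
visit $A$. The label is $0$ if the excursion visits $0$, and is its maximum
otherwise. These labels are i.i.d. Let
$\lambda=(1/r_n(b-1)+1/r_n(b))^{-1}$. By (\ref{ruin}), an arbitrary excursion
from $b$ visits $0$ with probability $\lambda/R_n(b)$, and reaches a level
$k\geq h$ with probability $\lambda/U_n(k)$. Let $s_i$ and $s_i'$ be the times
at which the $i$-th listed excursion first enters and last leaves $A$. Its mark
is $(\eta_{n+1}(s_i),\ldots,\eta_{n+J}(s_i))$.

The second list consists of the points of $\Pi_0$ and the points of $\Pi$ with
$a_n+y\geq h$, in increasing order of $u$. Their labels are $0$ and
$\fl{a_n+y}$, respectively. The mark consists of the first $J$ steps of the
attached walk. The label $0$ arrives at rate $1$, and labels at least $k$ arrive
at rate $\theta^{a_n-k}$, for $k\geq h$. By Lemma~\ref{l2}(i) and (iii), the
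laws of a label in the two lists are at total variation distance $o(1)$.

To compare the marks, we show that, for each fixed $i$,
\begin{equation}\label{times}
s_{i+1}-s_i\to\infty\quad\text{and}\quad s_i'-s_i\to0\qquad
\text{in probability}.
\end{equation}
By (\ref{early}) and $\pi_n(b)\geq c/\sqrt n$, the chain started at $b$ avoids
$A$ up to time $n$ with probability tending to $1$. This gives the first
assertion. For the second, suppose first that $Z^n_{s_i}=0$. The chain leaves
$0$ after a mean time $1/(n\nu)$, and returns there before hitting $b$ with
probability $1-1/R_n(b)\to0$. Suppose next that $Z^n_{s_i}=h$, and let
$d=\fl{n^{1/4}}$. At every state $z\geq h-d$, the drift $(\mu+\nu)(pn-z)$ is at
most $-cn$. By optional stopping, the mean time to reach $h-d$ is at most
$d/(cn)\to0$. From there the chain returns to $h$ before $b$ with probability
$U_n(h-d)/U_n(h)\to0$. This proves (\ref{times}).

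The stationary chains $\eta_{n+1},\ldots,\eta_{n+J}$ are independent of $Z^n$.
Condition on $Z^n$ and use (\ref{times}). With probability tending to $1$, these
chains are constant on each $[s_i,s_i']$, $i\leq L$. Also, up to an error $o(1)$
in total variation, the first $L$ marks are independent of the labels and have
i.i.d.\ Bernoulli$(p)$ coordinates. So the first $L$ items of the two lists can
be coupled to agree with probability tending to $1$.

Let $\Gamma$ be the event that, among the first $L$ items of the second list,
some item has label $0$ and mark $(0,\ldots,0)$, and a label at least $h+J$
precedes the first label $0$. Then
\begin{equation}\label{Gamma}
\P(\Gamma^c)\leq\theta^{J-K}+\left(1-\frac{q^J}{1+\theta^{K+1}}\right)^L.
\end{equation}
On $\Gamma$, apply the following rule for $0\leq j\leq J$. Find the first item
with label $0$ whose first $j$ mark coordinates vanish. Among the earlier items
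with nonzero label, maximize the label plus the sum of the first $j$ mark
coordinates.

For the second list the result is $\fl{a_n+Y_j}$, since unlisted points
contribute less than $h+J$. For the first list, on the events of high
probability described above, the item found is the excursion containing
$T_{n+j}$. The result is then $G_{n+j}$, since $Z^{n+j}_t<h+J$ whenever
$Z^n_t<h$. Hence the upper limit of the total variation distance is at most the
right side of (\ref{Gamma}). Let $L\to\infty$, and then $K\to\infty$.
\QED

{\it Proof of Theorem~\ref{th4}.} Put $\sigma_N^2=\Var(G_1+\cdots+G_N)$. By
Lemma~\ref{l3}, almost surely,
$$\sum_{n=1}^N\left(H_n-\E(H_n)-\frac{f(\rho)}\rho\right)
=\sum_{n=1}^N(G_n-\E(G_n))+O(\log^2N).$$
So it suffices to treat the sum on the right. Lemma~\ref{l3}(iii) and
(\ref{mix2}), with $g(x)=x-\E(G_m)$, give
\begin{equation}\label{cov}
|\Cov(G_n,G_m)|\leq Ce^{-p|m-n|/12}.
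\end{equation}
In particular, $\sigma_N^2\leq CN$.

First, we prove that $\sigma_N^2\geq cN$ for large $N$. The variable
$\beta_n=\eta_{n+1}(T_n)$ is $\F_{n+1}$-measurable. It is independent of all the
sources other than $\eta_{n+1}$, and so of $\F_n$. Thus the $\beta_n$ are
i.i.d.\ Bernoulli$(p)$, and Bessel's inequality gives
\begin{equation}\label{bessel}
\sigma_N^2\geq\frac1{pq}\sum_{n=1}^{N-1}
\Big(\sum_{m=1}^N\Cov(G_m,\beta_n)\Big)^2.
\end{equation}
Given the other sources, $T_n$ is a fixed time. By reversibility, we can build
versions $\eta^0\leq\eta^1$ of $\eta_{n+1}$, conditioned on $\beta_n=0$ and on
$\beta_n=1$, by using common rings and resets forwards and backwards from $T_n$.
Let $G_m^0$ and $G_m^1$ be the corresponding values of $G_m$. Raising the path
of one source cannot decrease $G_m$, so
$$\Cov(G_m,\beta_n)=pq\,\E(G_m^1-G_m^0)\geq0\qquad\text{for all }m.$$
In version $0$ we have $T_{n+1}=T_n$, and hence $G^0_{n+1}\leq G_n+1$. In
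version $1$, the chain $Z^{n+1}$ restarts from $1$ at time $T_n$. Hence
$G^1_{n+1}\geq H'$, where $H'$ has the law of $H_{n+1}$ and is independent of
$G_n$. It follows that, for large $n$,
$$\Cov(G_{n+1},\beta_n)\geq pq\,\P(H'\geq G_n+2)\geq c.$$
For the last step, when $\rho<1$, use the event
$\{G_n\leq a_n,\ H'\geq a_n+2\}$, together with (\ref{tails}) and
Lemma~\ref{l3}(i). When $\rho=1$, use $\{G_n=n-1,\ H'=n+1\}$, whose probability
tends to $1/4$. Now (\ref{bessel}) gives the lower bound.

Second, we apply Bernstein's block method. Divide $\{1,\ldots,N\}$ into blocks
of length $L=\fl{N^{1/4}}$, separated by gaps of length $L'=\fl{N^{1/8}}$. Let
$\Sigma_k$ be the sum of $G_n-\E(G_n)$ over the $k$-th complete block. Only
$O(N^{7/8})$ indices lie outside these blocks. By (\ref{cov}), their total
contribution has variance $o(N)$, and
$\sum_k\Var(\Sigma_k)=\sigma_N^2+o(N)$.

Suppose that the $(k-1)$-th block ends at $n$, and replace each $G_m$ in
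$\Sigma_k$ by $G_{n,m}$, keeping the centering. By (\ref{mix1}), this changes
$\Sigma_k$ with probability at most $Ce^{-pL'/6}$. By (\ref{indep}), the new
variable is independent of $\Sigma_1,\ldots,\Sigma_{k-1}$. Induction on $k$
gives, for all real $t$,
$$\Big|\E\exp\Big({\rm i}t\sum_k\Sigma_k\Big)
-\prod_k\E\exp({\rm i}t\Sigma_k)\Big|\leq CNe^{-pL'/6}\longrightarrow0.$$
By Lemma~\ref{l3}(iii), $\sum_k\E(\Sigma_k^4)\leq CNL^3=o(\sigma_N^4)$.
Lyapunov's theorem, applied to independent copies of the $\Sigma_k$, now proves
the asymptotic normality of (\ref{CLT}).

Finally, we identify the variance. Suppose that, for each $j\geq0$, the limit
$$\gamma_j=\lim_{N\to\infty}\frac1N\sum_{n\leq N}\Cov(G_n,G_{n+j})$$
exists. Then $\sigma_N^2/N\to\sum_{j\in\mathbb Z}\gamma_{|j|}$, by (\ref{cov})
and dominated convergence.

Let $\rho<1$. The function $v_j(x)=\Cov(\fl{x+Y_0},\fl{x+Y_j})$ has period $1$.
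It is continuous, since $Y_0$ and $Y_j$ have densities with exponential tails.
Theorem~\ref{th3} and Lemma~\ref{l3}(ii), (iii) give
$\Cov(G_n,G_{n+j})=v_j(a_n)+o(1)$. A sequence whose successive differences
converge to an irrational number is uniformly distributed modulo $1$
\cite[Chapter 1, Section 3]{KN}. Since $a_{n+1}-a_n\to\alpha$, we get
$\gamma_j=\int_0^1v_j(x)\,dx$ when $\alpha$ is irrational.

Let $\rho=1$, and put $I_n={\bf1}_{\{G_n=n\}}$. By (\ref{critR}) and
Lemma~\ref{l3}, we have $\E(I_n)\to1/2$ and $\|G_n-(n-1)-I_n\|\to0$. Note that
$I_n$ is the common value of $\eta_1,\ldots,\eta_n$ at the first time when they
all agree. Given $I_n$, the next $j$ sources share this value at that time with
probability $2^{-j}$, and then $I_{n+j}=I_n$. Otherwise $Z^{n+j}$ is at a state
$i$ with $0<i<n+j$. From there it hits $n+j$ before $0$ with probability
$R_{n+j}(i)/R_{n+j}(n+j)$, which tends to $1/2$ uniformly in $i$, by
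(\ref{critR}). Therefore $\Cov(I_n,I_{n+j})\to2^{-j}/4$, and
$$\lim_{N\to\infty}\frac{\sigma_N^2}{N}
=\frac14\sum_{j\in\mathbb Z}2^{-|j|}=\frac34.$$
\QED

\end{document}
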